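# The Storage Threshold of Full-Duplex Degree-Limited Satellite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what fraction of the capacity of a degree-limited satellite network survives when on-board storage may not grow with the network. Links are full-duplex and non-interfering, each link occupies an antenna at both ends, and data is forwarded without coding. The hardware parameters and the smallest probability of a network state are held fixed, which covers constant channels. For traffic routable in at most $L\ge2$ hops, the worst-case fraction is exactly $L/(2L-2)$. This is $1$ for two hops, $3/4$ for three, and $1/2$ without a hop limit. A Bundled Frame Scheduling Algorithm (BFSA), which uses the channel statistics, attains any smaller fraction with storage independent of the topology and the traffic. For any larger fraction, there are networks with constant unit-rate links in which every policy needs average backlog $\Omega(\Delta)$ per satellite, where $\Delta$ bounds the number of visible neighbours. Storage $O(\Delta)$ suffices for every fixed fraction below $1$.

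## 1. Introduction

A satellite with directional antennas sees many neighbours but can talk to only a few at a time. Relayed data must wait on board until an antenna turns towards the next hop, so a shortage of antennas creates a demand for memory. Li, Liu, Yuan, Hu and Duan [1] model such networks with full-duplex links, which exist only while both ends point at each other. Their algorithm DLSA approaches the optimal utility. They leave as future work a reduction of backlog and storage at a small loss of utility. We ask how small that loss can be if one buffer size has to serve networks of every size.

Backlog has been studied in several neighbouring models. [3] obtains a logarithmic utility-delay tradeoff for a fixed one-hop network. [4] and [5] approach the capacity of multihop networks with finite buffers that grow with the network. [6] and [7] achieve delay proportional to hop count at a constant fraction of capacity under interference constraints. [8] determines the throughput-latency tradeoff of reconfigurable networks with one-way links, and [9] studies buffers in reconfigurable networks. In both, the sequence of topologies ignores the traffic. For a static network, [10] and [11] route packets in asymptotically optimal time with constant buffers on the edges. To our knowledge, the storage cost of switching both directions of a link together has not been examined.

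In this paper, we show that this coupling creates a sharp threshold at

$$\theta_L=\frac{L}{2(L-1)},\qquad \theta_\infty=\frac12 ,$$

where $L\ge 2$ bounds the length of the routes that carry the target traffic. The results assume non-interfering links, uncoded forwarding and the fixed system constants of Section 2. Any fraction below $\theta_L$ can be attained with constant storage. Any fraction between $\theta_L$ and $1$ needs storage of order $\Delta$ in the worst case. The lower bound allows arbitrary routing, admission control and knowledge of the future.

The reason is that two packets can share a link in opposite directions only if they cross it at the same time. A packet has several hops, so these appointments spread through the network. Appointments that form small trees can be kept locally, and they save one link activation per packet. The cost of a packet then falls from $L$ activations to $L-1$, against $L/2$ under perfect sharing. In an expanding network, any further saving ties together a constant fraction of all links, which the antennas need $\Omega(\Delta)$ slots to visit.

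The tree construction and the matching lower bound are our contribution. The timing of packets (Lemma 2) adapts Rothvoß's version [11] of the method of Leighton, Maggs and Rao [10]. Lemma 3 combines Tutte's gadget [13] with the Goldberg–Seymour theorem [12]. Lemma 5 uses the usual first-moment proof of small-set expansion [14].

Section 2 gives the model and Section 3 describes BFSA. Section 4 proves the upper and lower bounds. Section 5 illustrates the role of the assumptions.

## 2. The Network Model

### 2.1 Network & Utility Function

Time is slotted. The visibility graph is a simple undirected graph on $N$ satellites with maximum degree at most $\Delta$. Its edges are the links. Each satellite has $d$ antennas, so the links connected in a slot form a *$d$-matching*, a set of links with at most $d$ at each satellite. Let $\mathcal M$ be the convex hull of the $d$-matchings.

A set of source-destination pairs $(v,c)$, called sessions, is given. Session $(v,c)$ admits an amount $R_v^c(t)\in[0,R_{\max}]$ of data in slot $t$. Its rate is

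$$r^{vc}=\liminf_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\{R_v^c(\tau)\}.$$

We write $|\mathbf r|=\sum r^{vc}$. The utility is $U_{tot}(\mathbf r)=\sum U_v^c(r^{vc})$, where each $U_v^c$ is concave and increasing with $U_v^c(0)=0$.

### 2.2 Channel & Transmission Rate

The network state is i.i.d. over slots and is observed by the controller. It equals $s$ with probability $\pi_s\ge\pi_{\min}>0$. Constant channels correspond to $\pi_{\min}=1$.

Each end of a connected link chooses a power from a finite set $\mathcal P$ containing $0$. The time-average expected power of a satellite must not exceed $P_{tot}>0$. Links do not interfere, so the rate in one direction depends only on the link, the direction, the state and the sender's power. Every nonzero rate lies in $[\mu_{\min},\mu_{\max}]$, where $\mu_{\min}>0$. We assume $R_{\max}\ge d\mu_{\max}$.

We call $d,\mathcal P,P_{tot},\mu_{\min},\mu_{\max},\pi_{\min}$ the *system constants*.

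### 2.3 Queue

Data is divisible, is neither coded nor dropped, and leaves the network at its destination. Queues start empty. Let $Q_v(t)$ be the backlog of satellite $v$, summed over all destinations. A policy *uses storage $B$* if $Q_v(t)\le B$ always holds for every $v$. Its average backlog per satellite is

$$\overline Q=\limsup_{t\to\infty}\frac1{tN}\sum_{\tau<t}\sum_v\mathbb E\{Q_v(\tau)\}.$$

Our upper bounds concern $B$, and our lower bound concerns the smaller quantity $\overline Q$.

### 2.4 Capacity with Limited Hops

A *mode* $a=(e,s,p,p')$ consists of a link, a state and the powers at the two ends. A stationary rule picks a random $d$-matching and powers from the current state alone. Let $x_a$ be the probability that the rule uses mode $a$ in a slot.

For any vector $y$ indexed by modes, let $y(e,s)$ be its sum over the modes with link $e$ and state $s$. Thus $x(\cdot,s)/\pi_s\in\mathcal M$.

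An *arc* $\alpha$ is a mode together with a direction. It has a rate $\mu_\alpha$ and an opposite arc $\bar\alpha$, and $x_\alpha=x_{\bar\alpha}$ denotes the probability of its mode. A *route* is a sequence of arcs along a simple path.

The region $\Lambda_L$ consists of the vectors $\mathbf r$ that can be carried by flows $f_\rho\ge0$ on routes of at most $L$ hops, with

$$\sum_{\rho\ni\alpha}f_\rho\le\mu_\alpha x_\alpha\qquad\text{for every arc }\alpha, \tag{1}$$

for some stationary rule within the power budget. Then $\Lambda_\infty$ is the usual capacity region [2], and $U^*=\max_{\Lambda_\infty}U_{tot}$ is the optimal utility with unlimited storage.

## 3. Bundled Frame Scheduling Algorithm

### 3.1 BFSA

The input is a vector $\mathbf r\in\Lambda_L$, a pair $(x,f)$ satisfying (1) for it, and a parameter $\delta\in(0,1/10]$. Put

$$\kappa=\frac{\mu_{\max}}{\mu_{\min}},\qquad \eta=\frac{\delta^3}{16},\qquad H=\lceil1/\delta\rceil,\qquad A=\max\{\kappa^{2H+1},H^{H+2}\}.$$

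Take $K=K(A,\eta\pi_{\min}/d)$ from Lemma 2 and $C$ from Lemma 4, and set

$$D=\lceil2K/\pi_{\min}\rceil,\qquad T=CD,\qquad Y=dT/K. \tag{2}$$

All these numbers depend only on $\delta$ and the system constants.

**Padding**: Discard arcs with $x_\alpha=0$ and routes with $f_\rho=0$. Give arcs of rate zero the nominal rate $\mu_{\min}$. Add dummy one-hop routes until (1) holds with equality. Dummy packets are scheduled like the others but carry no data.

**Bundling**: A *packet* has a route and a size $\sigma$. Its hops occupy consecutive integer *stages*, and a hop on $\alpha$ has *duration* $\sigma/\mu_\alpha$. A *bundle* is a finite set of packets whose hops are labelled *paid* or *free*. We construct finitely many bundles $J$ with frequencies $\nu_J>0$.

If $L>1/\delta$, each route $\rho$ gives one bundle. It consists of a single packet of size $Y\mu_{\max}$ with all hops paid, and its frequency is $f_\rho/(2Y\mu_{\max})$.

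If $L\le1/\delta$, bundles are family trees. Each packet has a generation $k\in\{0,\dots,H\}$ and a mark $h\in\{1,\dots,L\}$. Its $h$-th hop, if there is one, is called marked. There is a root of size $\sigma_0=Y\mu_{\max}\kappa^H$ for each triple $(k,\rho,h)$ such that $k=0$ or $h$ exceeds the length of $\rho$. A tree grows from each root as follows.

- Every unmarked hop of a packet of generation $k<H$ independently produces a child with probability $1/(L-1)$. Let this hop be on $\alpha$, and let the parent have size $\sigma$.
- The child has generation $k+1$ and size $\sigma\mu_{\bar\alpha}/\mu_\alpha$. Its route is $\rho'\ni\bar\alpha$ with probability $f_{\rho'}/(\mu_{\bar\alpha}x_\alpha)$.
- The child's hop on $\bar\alpha$ is marked, is free, and has the same stage as the parent's hop.

All other hops are paid. Each possible tree is a bundle. Its frequency is its probability times $\lambda f_\rho/(L\sigma_0)$, where $\rho$ is the route of the root and $\lambda=1/(2+H/\theta_L)$.

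In both cases, shift the stages of each bundle so that the first is $0$. Every free hop has its own paid hop on the opposite arc, with the same stage and duration.

**Timing**: Choose a power of two $Z\ge2$ that exceeds all stages and satisfies $\lfloor\nu_JTZ\rfloor\ge(1-\delta)\nu_JTZ$ for every $J$. Take $\lfloor\nu_JTZ\rfloor$ copies of each bundle.

Regard each copy as a job whose operations are its paid hops. A hop on link $e=uv$ in state $s$ uses the three resources $(e,s),(u,s),(v,s)$. Its weight is its duration divided by $Y$. Lemma 2 assigns times $\tau(j)$ to the stages of each job. Repetition $i=0,1,\dots$ of the job performs stage $j$ in frame $1+iZ+\tau(j)$.

**Power Allocation & Link Selection**: Frames are numbered from $0$. A frame ends as soon as every state $s$ has occurred in it at least

$$T_s=\lceil(1+2\delta)\pi_sT\rceil \tag{3}$$

times. Let $y_a$ be the total duration of the frame's paid hops in mode $a$. Use mode $a$ in $\lceil y_a\rceil$ slots, as provided by Lemma 4.

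**Data Admission & Routing**: Admit each real packet during the frame before its first hop. Perform each hop in its assigned frame.

### 3.2 Implementation of BFSA

Unlike DLSA, BFSA needs the channel statistics and is planned in advance. During operation the controller only counts occurrences of states and reads the next $d$-matching from a list. We bound the storage used for data. We do not bound the size of the lists or the time needed to compute them, and the constants in (2) are far from practical.

## 4. Performance Analysis

We prove five lemmas before stating the theorems. The first four justify the steps of BFSA, and the fifth constructs the networks for the lower bound.

In Lemma 1, totals are taken over all bundles, with bundle $J$ weighted by $\nu_J$.

***Lemma 1.*** The paid hops in mode $a$ have total duration $x_a$. The packets on route $\rho$ have total size at least $(\theta_L-\delta)f_\rho$. All weights lie in $[1,A]$, and a bundle has at most $A$ paid hops in any one stage or on any one resource.

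**Proof**

Suppose $L>1/\delta$. Each arc receives duration $x_\alpha/2$ and each route receives size $f_\rho/2$, while $\theta_L\le1/2+\delta$. Weights lie in $[1,\kappa]$. A packet has one hop per stage and at most two on any resource.

Now suppose $L\le1/\delta$. We claim that the packets with given $(k,\rho,h)$ have total size $\lambda f_\rho/L$. For roots this is the definition. If the claim holds for generation $k$, then the unmarked hops of that generation on $\alpha$ have total duration $\lambda x_\alpha(L-1)/L$, by equality in (1).

Let $\bar\alpha$ be the $h$-th arc of $\rho$. A child's size is $\mu_{\bar\alpha}$ times the duration of the parent's hop. So the packets with $(k+1,\rho,h)$ have total size

$$\lambda x_\alpha\frac{L-1}{L}\cdot\frac1{L-1}\cdot\frac{f_\rho}{\mu_{\bar\alpha}x_\alpha}\cdot\mu_{\bar\alpha}=\frac{\lambda f_\rho}{L}.$$

This proves the claim.

All hops of generation $0$ are paid. In later generations exactly the unmarked hops are paid. The two arcs of mode $a$ therefore receive paid duration

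$$2\lambda x_a\Big(1+H\frac{L-1}{L}\Big)=x_a .$$

Route $\rho$ receives size

$$(H+1)\lambda f_\rho\ge\theta_L\frac{H+1}{H+2}f_\rho\ge(\theta_L-\delta)f_\rho .$$

Sizes change by a factor of at most $\kappa$ per generation, so weights lie in $[1,\kappa^{2H+1}]$. A tree has at most $L^{H+2}\le A$ hops. □

***Lemma 2.*** For every $A\ge1$ and $\zeta\in(0,1]$ there is $K=K(A,\zeta)$ with the following property.

Let $Z=2^I$ with $I\ge1$, and consider finitely many jobs. Each operation of a job has a stage in $\{0,\dots,Z-1\}$, has a weight in $[1,A]$, and uses at most three resources. A job has at most $A$ operations in any one stage or on any one resource. Suppose that the total weight on each resource $\omega$ is at most $Z\ell_\omega$, where $\ell_\omega\le K$.

Then each job can be given integer times $\tau(j)\ge0$, with $\tau(j+1)-\tau(j)\in\{1,2,3\}$, so that for all $\omega$ and $t$ the operations on $\omega$ at times congruent to $t$ modulo $Z$ have total weight at most $\ell_\omega+\zeta K$.

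**Proof**

For each job, define independent random functions $\xi_1,\dots,\xi_I$. For $i<I$, the values of $\xi_i$ at multiples of $4^i$ are independent and uniform on $[0,2^i]$, and $\xi_i$ is linear in between. The function $\xi_I$ is a constant, uniform on $[0,Z)$. Set

$$\tau(j)=\Big\lfloor2j+\sum_{i=1}^I\xi_i(j)\Big\rfloor .$$

The slope of $\xi_i$ is at most $2^{-i}$ in absolute value, so the increments of $\tau$ lie in $\{1,2,3\}$.

We fix the variables of levels $i=I,\dots,1$ in turn. Let $X^i_{\omega,t}$ be the expected weight on $\omega$ at residue $t$ once the levels above $i$ are fixed. The uniform shift $\xi_I$ gives $X^I_{\omega,t}\le\ell_\omega$. We will fix level $i$ so that

$$X^{i-1}_{\omega,t}\le X^i_{\omega,t}+\tfrac16\zeta K2^{-i/4}\qquad\text{for all }\omega,t. \tag{4}$$

Since $\sum_{i\ge1}2^{-i/4}<6$, this proves the lemma. It also lets us assume inductively that $X^i_{\omega,t}\le2K$.

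As a function of the level-$i$ variables, $X^{i-1}_{\omega,t}$ is a sum of independent nonnegative terms, one per job, with mean $X^i_{\omega,t}$. For $i\ge2$, the variable $\xi_{i-1}(j)$ has density at most $2^{2-i}$ on an interval of length at most $Z$. Each term is therefore at most $A^22^{2-i}$, and this bound is trivial for $i=1$. By Bernstein's inequality, (4) fails at a given $(\omega,t)$ with probability at most

$$p_i=\exp\Big(-\frac{\zeta^2K2^{i/2}}{720A^2}\Big).$$

Next we count dependencies. With the higher levels fixed, each operation is confined to a range of at most $2^{i+1}$ consecutive residues. The failure event at $(\omega,t)$ involves only operations on $\omega$ whose range contains $t$. All of these land in a fixed set of at most $2^{i+2}$ residues. Weights are at least $1$ and $X^i\le2K$, so there are at most $2^{i+3}K$ such operations.

Each operation involves at most two level-$i$ variables. Each variable influences at most $2A4^i$ operations, and each operation is involved in at most $3\cdot2^{i+1}$ events. An event thus shares variables with at most $192AK16^i$ events.

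For large $K$ we have $4p_i\cdot192AK16^i\le1$ for all $i\ge1$. The Lovász Local Lemma then gives (4). □

***Lemma 3.*** Let $T'\ge1$ and $b\ge0$ be integers. Let $z\in T'\mathcal M$ have support of maximum degree at most $D$. Then there is a list of $T'+1+(2d+2+b)(D+1)$ $d$-matchings in which every link $e$ of the support occurs at least $z_e+b$ times.

**Proof**

The Goldberg–Seymour theorem [12] states that a loopless multigraph of maximum degree $\Delta'$ has a proper edge colouring with at most

$$\max\Big\{\Delta'+1,\ \Big\lceil\max_{|X|\ge3\text{ odd}}\frac{2|E(X)|}{|X|-1}\Big\rceil\Big\}$$

colours, where $E(X)$ is the set of edges inside $X$. In particular, $T'+1$ colours suffice if the vector of multiplicities lies in $T'$ times the matching polytope.

Form an auxiliary graph with $d$ copies of each satellite. For each link $e=uv$, add vertices $e_u,e_v$ joined by a middle edge. Join $e_u$ to the copies of $u$, and $e_v$ to the copies of $v$.

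Every $d$-matching gives a matching of this graph that covers all the vertices $e_u,e_v$ and uses the middle edge exactly when $e$ is absent. Hence $z$ gives a point in $T'$ times the matching polytope. It has value $T'-z_e$ on the middle edge, and total value $z_e$ on the $d$ side edges at each end. Round all values down and colour the resulting multigraph with $T'+1$ colours.

The middle edge of $e$ takes at least $T'-z_e-1$ colours, leaving at most $z_e+2$. The side edges at each end take at least $z_e-d$ of these. So at least $z_e-2d-2$ colours appear on side edges at both ends. Assign $e$ to those colours. The links assigned to one colour form a $d$-matching.

Finally, Vizing's theorem splits the support into $D+1$ matchings. Append each of them $2d+2+b$ times. □

***Lemma 4.*** There is $C$, depending only on $\delta$ and the system constants, such that the following holds for all integers $D\ge1$ and all $T\ge CD$. A frame defined by (3) has expected length at most $(1+3\delta)T$, and $\sum_sT_s\le2T$. Suppose that $y\ge0$ uses at most $D$ links at each satellite and that

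$$y(e,s)\le Tx(e,s)+\eta\pi_sT,\qquad\sum_{e\ni v}y(e,s)\le(d+\eta)\pi_sT\qquad\text{for all }e,v,s. \tag{5}$$

Then one frame can use each mode $a$ in exactly $\lceil y_a\rceil$ slots, with links connected in at most $\sum_sT_s$ slots. Rounding $y$ up costs each satellite at most $\delta TP_{tot}$ in energy.

**Proof**

The waiting time for $T_s$ occurrences of $s$ has mean at most $(1+2\delta)T+1/\pi_{\min}$ and variance $O(T)$. There are at most $1/\pi_{\min}$ states. The expected maximum of these waiting times is therefore at most $(1+2\delta)T+O(\sqrt T)$. Also $\sum_sT_s\le(1+2\delta)T+1/\pi_{\min}$, and rounding costs energy $O(D)$. This gives the three numerical bounds when $C$ is large.

Fix $s$ and put $w=y(\cdot,s)/(\pi_sT)$. We show that $w\in(1+\delta)\mathcal M$. By Edmonds' theorem [13, Chapter 33], $\mathcal M$ is defined by $0\le w_e\le1$, the degree constraints, and

$$w(E(X))+w(F)\le\lfloor k/2\rfloor,\qquad k=d|X|+|F|, \tag{6}$$

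where $X$ is any set of satellites and $F$ is any set of links leaving $X$. By (5), the first two families hold within a factor $1+\eta$. For (6) there are three cases.

- If $k\le1$, the left side is zero.
- If $2\le k\le4/\delta$, the left side involves at most $k^2$ links. Comparison with $x(\cdot,s)/\pi_s\in\mathcal M$ bounds it by $\lfloor k/2\rfloor+k^2\eta\le(1+\delta)\lfloor k/2\rfloor$.
- If $k>4/\delta$, add the degree bounds on $X$ to the link bounds on $F$. This bounds the left side by $(1+\eta)k/2\le(1+\delta)(k-1)/2$.

Apply Lemma 3 to $z=y(\cdot,s)$, with $T'=\lceil(1+\delta)\pi_sT\rceil$ and $b=|\mathcal P|^2$. The list has length $T'+O(D)\le T_s$ when $C$ is large. A link has at most $b$ modes in state $s$, so it occurs often enough to give each mode $\lceil y_a\rceil$ entries. Delete its other occurrences.

At the $i$-th occurrence of $s$ in the frame, use the $i$-th entry of the list, and stay idle if the list is exhausted. □

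***Lemma 5.*** Fix integers $L\ge3$ and $g\ge2L$, and fix $\gamma\in(0,1)$. There is $\beta=\beta(L,\gamma)>0$ such that the following holds for all large integers $q$, with $m=q^{g+1}$. There is a simple graph with $N=Lm/q$ vertices, maximum degree at most $2q$ and no cycle of length at most $g$. It contains at least $2(1-\gamma)m$ directed $L$-hop paths such that:

(i) no two of them use a link in the same direction;

(ii) any $h\le\beta m$ of them cover at least $(L-1-\gamma)h$ links.

**Proof**

*Construction.* Take points $(i,j)$ for $1\le i\le m$ and $0\le j\le L$. For $j\ge1$, let link $e_{i,j}$ join $(i,j-1)$ to $(i,j)$.

Choose independent permutations $\phi_1,\dots,\phi_{L-1}$ of $\{1,\dots,m\}$, each uniform among those whose cycles all have length $q$. For each cycle of $\phi_j$, merge the points $(i,j)$ with $i$ in that cycle into one satellite. Independently, partition the $2m$ points with $j\in\{0,L\}$ uniformly into satellites of $2q$ points each. The result is a $2q$-regular multigraph with $Lm/q$ vertices.

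The $m$ forward paths are $e_{i,1},\dots,e_{i,L}$. The $m$ backward paths are

$$e_{i_L,L},\ e_{i_{L-1},L-1},\ \dots,\ e_{i_1,1},\qquad i_j=\phi_j(i_{j+1}).$$

Each link lies on one forward and one backward path, in opposite directions. This gives (i).

*Expansion.* Call $(j,i,i')$ a *turn* if $\phi_j(i)=i'$. We first show that any $b$ given triples are all turns with probability at most $(\mathrm e^3/m)^b$.

By independence it suffices to treat one $j$. The arrows $i\to i'$ must form disjoint paths and $q$-cycles. Removing one arrow from each cycle leaves $b'\ge b(1-1/q)$ arrows, which form paths on $n\le2b$ indices. A permutation contains at most $m^{n-b'}$ labelled copies of this system of paths, since a copy is determined by its starting indices. By symmetry, all $m(m-1)\cdots(m-n+1)\ge(m/\mathrm e)^n$ placements are equally likely to occur. The probability is thus at most $\mathrm e^nm^{-b'}$. This is at most $(\mathrm e^3/m)^b$, because $\ln m\le q$ for large $q$.

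Put $\gamma'=\gamma/L$. Let $1\le k\le L\beta m$ and $b=\lceil(1+\gamma')k\rceil$. If $\beta$ is small enough, the probability that some set of $k$ indices spans $b$ turns is at most

$$\binom mk\binom{Lk^2}{b}\Big(\frac{\mathrm e^3}m\Big)^b\le\Big[\mathrm e\,(\mathrm e^4L)^{1+\gamma'}\Big(\frac km\Big)^{\gamma'}\Big]^k\le4^{-k}.$$

So with probability at least $2/3$, every set $X$ of at most $L\beta m$ indices spans at most $(1+\gamma')|X|$ turns.

Assume this. Take $h_1$ forward and $h_2$ backward paths, with $h=h_1+h_2\le\beta m$. Let $n_0$ be the number of links that they cover twice, and let $X$ be the set of first indices of their links. Then

$$|X|\le h_1+Lh_2-n_0\le Lh .$$

The backward paths give $(L-1)h_2$ distinct turns within $X$. Hence

$$(L-1)h_2\le h_1+Lh_2-n_0+\gamma h,$$

so $n_0\le(1+\gamma)h$. The paths cover $Lh-n_0$ links, which gives (ii).

*Short cycles.* A cycle of length at most $g$ splits into $k$ maximal segments of the original, unmerged forward paths, with $1\le k\le g$. The ends of the segments form $k$ disjoint pairs of points, and each pair must lie in one satellite.

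There are at most $(m(L+1)^2)^k$ choices of directed segments. Exposing the positions of the points one at a time shows that the required pairings hold with probability at most $(2q/m)^k$. The expected number of short cycles, including pairs of parallel links, is therefore $O(q^g)=o(m)$.

Choose an outcome that satisfies (ii) and has at most $\gamma m$ short cycles. Delete one link from each such cycle, and discard the at most $2\gamma m$ paths that lose a link. The remaining paths are simple, because they repeat no link and $L<g$. □

We can now state the two sides of the threshold.

***Theorem 1***

For each $\epsilon\in(0,1/2)$ there is $B$, depending only on $\epsilon$ and the system constants, such that for every network of Section 2, every $L\in\{2,3,\dots,\infty\}$ and every $\mathbf r\in\Lambda_L$:

(a) BFSA with $\delta=\epsilon/5$ achieves rates at least $(\theta_L-\epsilon)\mathbf r$ with storage $B$;

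(b) some policy achieves rates at least $(1-\epsilon)\mathbf r$ with storage $B\Delta$.

Both policies meet the power budget.

**Proof**

(a) By Lemma 1, the jobs satisfy the hypotheses of Lemma 2 with

$$\ell_{(e,s)}=Tx(e,s)/Y,\qquad\ell_{(v,s)}=d\pi_sT/Y .$$

Both are at most $K$ by (2). With $\zeta=\eta\pi_{\min}/d$, the excess weight $\zeta K$ corresponds to a duration $\eta\pi_{\min}T$. So (5) holds in every frame. Each resource $(v,s)$ carries at most $2K$ paid hops in a frame, so at most $D$ links are used at $v$. Lemma 4 applies.

The free hops on an arc last no longer in total than the paid hops on the opposite arc. Hence all hops on either arc of mode $a$ fit into its $\lceil y_a\rceil$ slots.

A satellite sends at most $d\mu_{\max}\sum_sT_s$ in a frame, and every frame lasts at least $\sum_sT_s$ slots. Since $R_{\max}\ge d\mu_{\max}$, admission one frame ahead is feasible. Data present at a satellite in frame $k$ leaves it by frame $k+3$. Therefore

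$$Q_v(t)\le4d\mu_{\max}\sum_sT_s\le8d\mu_{\max}T .$$

By Lemma 1, the long-run average of $y_a$ over frames is at most $Tx_a$. A satellite thus spends on average at most $(1+\delta)TP_{tot}$ per frame. Frames last at least $(1+2\delta)T$ slots, so the power budget is met.

Frame lengths are i.i.d. By the renewal theorem and Lemmas 1 and 4, route $\rho$ carries rate at least

$$\frac{(1-\delta)(\theta_L-\delta)}{1+3\delta}f_\rho\ge(\theta_L-5\delta)f_\rho .$$

(b) Apply Lemma 4 with $\delta=\epsilon/5$, $D=\Delta$, $T=C\Delta$ and $y=Tx$ in every frame. Admit $Tf_\rho$ on each route per frame, and advance all previously admitted data by one hop per frame. This is feasible by (1). The estimates in (a) give the power bound, storage at most $8d\mu_{\max}C\Delta$, and rates at least $\mathbf r/(1+3\delta)$. □

***Theorem 2***

For each integer $L\ge3$ and each $\epsilon>0$ there are $c>0$ and $g$ with the following property. For every $d$ and every sufficiently large even $\Delta$, there is a network with $N\le\Delta^g$ satellites, maximum degree at most $\Delta$, constant unit-rate links and a power budget that never binds. It has a vector $\mathbf r^*\in\Lambda_L$ such that every policy with $|\mathbf r|\ge(\theta_L+\epsilon)|\mathbf r^*|$ satisfies

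$$\overline Q\ge c\Delta .$$

If every session has utility $\ln(1+r)$, the same bound holds for every policy with $U_{tot}(\mathbf r)\ge(\theta_L+\epsilon)U_{tot}(\mathbf r^*)$. Policies may use routes of any length.

**Proof**

Choose $\gamma\in(0,1/4]$ and $g\ge2L$ such that

$$\frac{L}{2(L-1-\gamma)}+\frac L{g-L}\le(1-2\gamma)\Big(\theta_L+\frac\epsilon4\Big). \tag{7}$$

Take the graph of Lemma 5 with $q=\Delta/2$. Then $N=Lq^g\le\Delta^g$. Let $\mathcal P=\{0,1\}$, let the rate equal the power, and let $P_{tot}=R_{\max}=d$.

Each path of the lemma defines a session between its ends. We call it the *main path* of that session. Since there are no short cycles, these sessions are distinct, and every other simple path between the ends of a session has more than $g-L$ links.

Properly colour the links with $2q+1$ colours, and connect $d$ uniformly chosen colour classes in each slot. By Lemma 5(i), the vector $\mathbf r^*$ that gives each session rate $d/(2q+1)$ lies in $\Lambda_L$. For large $q$,

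$$|\mathbf r^*|\ge\frac{2(1-\gamma)md}{2q+1}\ge(1-2\gamma)\frac{Nd}L. \tag{8}$$

Now fix any policy, any sample path, and any window of $W=\lfloor\beta q/d\rfloor$ consecutive slots. Let $n_e$ be the number of slots of the window in which $e$ is connected. The degree limit gives $\sum_en_e\le WNd/2$. We bound the data that is both admitted and delivered within the window. Each portion of it either crosses every link of its main path in the direction of that path, or makes more than $g-L$ hops.

A session delivers at most $\min_en_e$ data of the first kind, the minimum being taken over its main path. Let $F_k=\{e:n_e\ge k\}$ for $k\ge1$, and let $h_k$ be the number of main paths contained in $F_k$. Each link is on at most two main paths, so

$$h_k\le\frac{2|F_k|}L\le\frac{WNd}L\le\beta m .$$

Lemma 5(ii) applies. The data of the first kind totals at most

$$\sum_{k\ge1}h_k\le\frac{\sum_k|F_k|}{L-1-\gamma}=\frac{\sum_en_e}{L-1-\gamma}\le\frac{WNd}{2(L-1-\gamma)} .$$

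The total transmission capacity in the window is $2\sum_en_e$. So the data of the second kind totals at most $WNd/(g-L)$. By (7) and (8), the two kinds together amount to at most $W(\theta_L+\epsilon/4)|\mathbf r^*|$.

All other data admitted in the window is still queued at its end. Taking expectations and averaging over the starting slot of the window gives

$$W|\mathbf r|\le W\Big(\theta_L+\frac\epsilon4\Big)|\mathbf r^*|+N\overline Q .$$

Suppose that $|\mathbf r|\ge(\theta_L+\epsilon/2)|\mathbf r^*|$. For large $q$ we have $W\ge\beta q/(2d)$, so (8) yields

$$\overline Q\ge\frac{\beta q}{2d}\cdot\frac\epsilon4\cdot\frac d{2L}=\frac{\beta\epsilon}{32L}\,\Delta .$$

This proves the statement about rates.

For logarithmic utility, $U_{tot}(\mathbf r)\le|\mathbf r|$, and $U_{tot}(\mathbf r^*)=(1-o(1))|\mathbf r^*|$ as $q\to\infty$. The utility hypothesis therefore also implies $|\mathbf r|\ge(\theta_L+\epsilon/2)|\mathbf r^*|$. □

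***Corollary 1***

For fixed system constants and $\epsilon\in(0,1/2)$, utility $(1/2-\epsilon)U^*$ is always attainable with storage independent of the network. For every $d$, there are constant-channel networks with unit rates and arbitrarily large $\Delta$ in which utility $(1/2+\epsilon)U^*$ requires $\overline Q=\Omega(\Delta)\ge N^{\Omega(1)}$.

**Proof**

Concavity gives $U_{tot}(\theta\mathbf r)\ge\theta U_{tot}(\mathbf r)$ for $\theta\in[0,1]$. So Theorem 1(a) with $L=\infty$ gives the first claim. For the second, choose $L$ with $\theta_L\le1/2+\epsilon/2$ and apply Theorem 2 with $\epsilon/2$, noting that $U^*\ge U_{tot}(\mathbf r^*)$. □

## 5. Examples

In place of a simulation, we give two examples that show the role of the assumptions.

**Separate steering.** Suppose that a satellite may choose $d$ outgoing and $d$ incoming links independently. Schedules are then $d$-matchings between transmitters and receivers, and each mode has a single arc. Single-packet bundles at twice the frequency used in Section 3 give paid duration $x_a$ and carry all of $f_\rho$. The proof of Theorem 1(a) then yields $(1-\epsilon)\mathbf r$ with constant storage for every $L$. The loss in Theorem 2 is therefore caused by tying the two directions together.

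**Rare states.** Some dependence on the state distribution is necessary in Theorem 1(a). Take a star with $2n$ unit-rate links, exactly one of which is reachable in each slot, uniformly at random. Pair the leaves into $n$ two-hop sessions. With a slack power budget, total rate $1/2$ is achievable in $\Lambda_2$. A centre holding backlog $Q$ delivers at most $Q/(2n)$ per slot in expectation, so any fixed fraction of this rate needs storage $\Omega(n)$.

## 6. Conclusion

For non-interfering full-duplex links with uncoded forwarding and fixed system constants, we determined the fraction of capacity that constant storage can guarantee. It is $L/(2L-2)$ for traffic routable in $L\ge2$ hops, and $1/2$ in general. For fixed fractions between this threshold and $1$, the worst-case storage is $\Theta(\Delta)$. Thus no modification of DLSA can make the backlog independent of the network at a small loss of utility in all networks.

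If links fade independently, $\pi_{\min}$ decreases exponentially with the number of links, and Theorem 1 no longer gives a bound independent of the network. Whether the same threshold holds in that setting remains open. So does the question of attaining it without channel statistics.

## References

[1] H. Li, Y. Liu, D. Yuan, H. Hu and S. Duan, "Utility optimal scheduling in degree-limited satellite networks," arXiv, April 2014.

[2] L. Georgiadis, M. J. Neely and L. Tassiulas, "Resource allocation and cross-layer control in wireless networks," *Foundations and Trends in Networking*, 2006.

[3] M. J. Neely, "Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks," *IEEE J. Sel. Areas Commun.*, 2006.

[4] P. Giaccone, E. Leonardi and D. Shah, "Throughput region of finite-buffered networks," *IEEE Trans. Parallel Distrib. Syst.*, 2007.

[5] L. B. Le, E. Modiano and N. B. Shroff, "Optimal control of wireless networks with finite buffers," *IEEE/ACM Trans. Netw.*, 2012.

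[6] S. Jagabathula and D. Shah, "Optimal delay scheduling in networks with arbitrary constraints," *ACM SIGMETRICS*, 2008.

[7] P.-K. Huang, X. Lin and C.-C. Wang, "A low-complexity congestion control and scheduling algorithm for multihop wireless networks with order-optimal per-flow delay," *IEEE/ACM Trans. Netw.*, 2013.

[8] D. Amir, T. Wilson, V. Shrivastav, H. Weatherspoon, R. Kleinberg and R. Agarwal, "Optimal oblivious reconfigurable networks," *STOC*, 2022. arXiv:2111.08780.

[9] V. Addanki, C. Avin and S. Schmid, "Mars: Near-optimal throughput with shallow buffers in reconfigurable datacenter networks," *Proc. ACM Meas. Anal. Comput. Syst.*, 2023.

[10] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica* 14, 1994.

[11] T. Rothvoß, "A simpler proof for O(congestion + dilation) packet routing," *IPCO*, 2013. arXiv:1206.3718.

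[12] G. Chen, G. Jing and W. Zang, "Proof of the Goldberg–Seymour conjecture on edge-colorings of multigraphs," *J. Comb. Optim.*, 2025. arXiv:1901.10316.

[13] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[14] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.* 43, 2006.
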